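# Tight convergence rates of penalized stochastic gradient methods for convex optimization with expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The penalized stochastic gradient (PSG) method of Xiao is known to solve a convex program with an expectation constraint at a rate close to $S^{-1/8}$, where $S$ is the number of samples. We determine how far this rate can be improved. We assume a compact domain, bounded second moments, a global error bound, and deterministic stepsizes and batch sizes. The error is the worst case of Xiao's criterion, which projects the iterates onto the feasible set and then averages them. We prove that every polynomial schedule has error $\Omega(S^{-1/4})$, and that one polynomial schedule attains this rate. For an arbitrary schedule whose penalty stepsize is at most $w$ times its tracking stepsize, with $1\le w\le S$, we prove the lower bound $\Omega((wS)^{-1/4})$. This bound holds for all deterministic averaging weights and for general smooth penalties. For $w\le S/\ln^4S$, a geometric schedule that knows the horizon matches it up to a factor $\sqrt{\ln S}$, even at the last iterate. In particular, geometric decay gives the rate $S^{-1/2}\ln^{3/2}S$, whereas polynomial decay cannot beat $S^{-1/4}$.

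**Keywords:** Stochastic convex optimization, expectation constraints, penalty methods, lower bounds, stepsize schedules.

## 1 Introduction

We study the problem

$$
\min_{x\in\mathcal C}\ f(x):=\mathbb E[F(x,\xi)]\qquad\text{s.t.}\qquad g(x):=\mathbb E[G(x,\xi)]\le0,\tag{1.1}
$$

where $\mathcal C\subset\mathbb R^n$ is compact and convex, and $F(\cdot,\xi)$ and $G(\cdot,\xi)$ are convex. The PSG method of Xiao [10] applies stochastic subgradient steps to a quadratic penalty function. As in the compositional method of Wang, Fang and Liu [9], it replaces the unknown constraint value by a moving average. It has three stepsizes: $\alpha_k$ for the objective, $\gamma_k$ for the penalty, and $\beta_k$ for tracking the constraint.

Under a global error bound, [10] proves almost sure convergence and a rate close to $K^{-1/8}$ after $K$ iterations. For smooth objectives and batches of size about $k$, the rate becomes nearly $K^{-1/4}$. Measured in the number $S$ of samples, both rates are about $S^{-1/8}$.

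Other methods are faster. Under Slater-type conditions, primal-dual and augmented Lagrangian methods attain $S^{-1/2}$ at averaged iterates [1, 11, 13]. This is the information-theoretic limit even without constraints [6]. When the constraints can be evaluated exactly, Boob and Khalafi [2] attain it at the last iterate. For a fixed monotone outer function, Zhang and Lan [14] obtain optimal compositional rates by reading the moving average as a dual step; see also [8]. Curtis, Guo and Robinson [3] give upper bounds for a variance-reduced quadratic penalty method on nonconvex problems, and they point out the bias caused by taking the positive part of a noisy estimate. These results leave open whether the slow rate of PSG is due to its analysis, its stepsizes, or the method itself.

Lower bounds are known for some other two-timescale recursions. Sarkar and Aggarwal [7] identify a one-quarter barrier for fixed-point residuals of nonexpansive stochastic approximation. Ha [5] treats descent-ascent on nonconvex games with a fixed stepsize ratio. For least squares, Ge et al. [4] show that polynomial decay is suboptimal at the last iterate and that geometric decay nearly repairs the loss. We know of no earlier lower bound for PSG.

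This paper makes three contributions. All of them concern deterministic schedules, Assumption 1 below, and the worst case of the criterion used in [10].

Firstly, we bound the cost of tracking the constraint quickly. If $\gamma_k\le w\beta_k$ with $1\le w\le S$, then the error is $\Omega((wS)^{-1/4})$ (Theorem 3.2). No monotonicity or regularity of the schedule is needed, and changing the batch sizes or the deterministic averaging weights does not help. Neither does replacing the quadratic penalty by another smooth penalty.

Secondly, we show that a polynomial schedule cannot escape this barrier by making $\gamma_k/\beta_k$ large. The noise then drives a slowly damped oscillation of the iterates. As a result, every polynomial schedule has error $\Omega(S^{-1/4})$, whatever the ordering of its time scales (Theorem 4.4 and Corollary 4.5). This is our main result.

Thirdly, we give matching upper bounds. A polynomial schedule with one sample per batch attains $S^{-1/4}$ (Theorem 5.1). A geometric schedule tuned to the horizon attains $\sqrt{\ln S}\,(wS)^{-1/4}$ for $1\le w\le S/\ln^4S$ (Theorem 5.2). Thus the shape of the decay changes the exponent of the rate.

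| Schedules | Lower bound | Best schedule in the class |
|---|---|---|
| Summability conditions of [10] | $S^{-1/8}$ | $S^{-1/8+\varepsilon}$, by [10] |
| All polynomial schedules | $S^{-1/4}$ | $S^{-1/4}$ |
| All schedules with $\gamma_k\le w\beta_k$, for $1\le w\le S/\ln^4S$ | $(wS)^{-1/4}$ | $\sqrt{\ln S}\,(wS)^{-1/4}$ |

The hard instances are linear programs in at most two variables. As usual for worst-case bounds, they may depend on the horizon and on the schedule.

Section 2 fixes the setting. Sections 3 and 4 prove the two lower bounds, and Section 5 proves the upper bounds. Two proofs are deferred to the appendices.

### 1.1 Notations

We write $[t]_+:=\max\{t,0\}$. The norm is Euclidean, and $\Pi_X$ is the projection onto $X$. The feasible set of (1.1) is $\Phi$, the optimal value is $f^*$, and $x^*$ is an optimal solution. We put $\bar x:=\Pi_\Phi(x)$. For a horizon $K\ge2$, let $\mathcal T:=\{\lfloor K/2\rfloor,\dots,K-1\}$.

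## 2 Preliminaries

**Assumption 1.** The set $\mathcal C$ has diameter at most $D$, and $\Phi$ is nonempty. The oracles $F'$ and $G'$ have means $f'(x)\in\partial f(x)$ and $g'(x)\in\partial g(x)$. For all $x\in\mathcal C$,

$$
\mathbb E\|F'(x,\xi)\|^2\le C_f^2,\qquad \mathbb E\|G'(x,\xi)\|^2\le C_g^2,\qquad \operatorname{Var}G(x,\xi)\le\sigma^2,
$$

$$
\operatorname{dist}^2(x,\Phi)\le C_{eb}[g(x)]_+^2 .
$$

Let $\mathcal P$ be the class of problems, each with an initial point $x^0\in\mathcal C$, that satisfy Assumption 1 with $D=C_f=C_g=2$ and $\sigma=C_{eb}=1$. Our hard instances belong to $\mathcal P$. They also satisfy Assumptions 1, 2 and 5 of [10] with absolute constants.

A *schedule* is a deterministic sequence with $\alpha_k,\gamma_k>0$, $\beta_k\in(0,1]$, and integers $N_k\ge1$.

> **Algorithm 1: PSG.** Set $t_0=0$. At iteration $k=0,1,\dots$, let $F_k'$ and $G_k$ be the averages of $F'(x^k,\cdot)$ and $G(x^k,\cdot)$ over $N_k$ fresh samples. Draw one more independent sample $\eta^k$, and set
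> $$t_{k+1}=(1-\beta_k)t_k+\beta_kG_k,$$
> $$x^{k+1}=\Pi_{\mathcal C}\big(x^k-\alpha_kF_k'-\gamma_k[t_{k+1}]_+G'(x^k,\eta^k)\big).$$

For $N_k\equiv1$ this is the Euclidean case of Algorithm 1 in [10]. In general it is Algorithm 2 of [10] in the one-projection form (4.1) given there. We write $\zeta_k:=G_k-g(x^k)$ and $S=S_K:=\sum_{k<K}N_k$.

Let $\hat x^K$ and $\hat u^K$ be the averages of $x^k$ and $\bar x^k$ over $k\in\mathcal T$, with weights proportional to $\alpha_k$. The worst case of the criterion in [10, Theorems 3.7 and 4.8] is

$$
\mathcal E_K:=\sup_{\mathcal P}\ \mathbb E\big[f(\hat u^K)-f^*+\|\hat x^K-\hat u^K\|^2\big].
$$

The first lemma concerns a walk confined to an interval.

**Lemma 2.1.** *Let $z_i\in[0,1]$ satisfy $z_{i+1}=\Pi_{[0,1]}(z_i+a_i-b_i)$ with $a_i,b_i\ge0$. With sums taken over $j\le i<k$,*

$$
z_k\ge\min\Big\{1,z_j+\sum a_i\Big\}-\sum b_i,\qquad 1-z_k\ge\min\Big\{1,1-z_j+\sum b_i\Big\}-\sum a_i .
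$$

*Proof.* We have $z_{i+1}\ge\min\{1,z_i+a_i\}-b_i$, and the first inequality follows by induction. Applying it to $1-z_i$ gives the second. □

Unrolling the moving average gives $t_{k+1}=\sum_{j\le k}\omega_{kj}G_j$, where $\omega_{kj}:=\beta_j\prod_{l=j+1}^k(1-\beta_l)$. Define

$$
W_k:=\sum_{j\le k}\omega_{kj}\in(0,1],\qquad s_k^2:=\frac1{W_k^2}\sum_{j\le k}\frac{\omega_{kj}^2}{N_j}.
$$

Thus $s_k$ is the noise level of $t_{k+1}/W_k$ when each sample has unit variance. The next lemma limits how often the average can be both precise and quickly refreshed.

**Lemma 2.2.** *Every schedule satisfies $\sum_{k<K}\beta_k/(W_ks_k^2)\le4S_K$.*

*Proof.* Fix $k\ge1$ and put $b:=\beta_k/W_k\in(0,1]$. Then $s_k^2=(1-b)^2s_{k-1}^2+b^2/N_k$. Applying the Cauchy–Schwarz inequality to $1=(1-b)^2+b(2-b)$ gives

$$
s_k^{-2}\le(1-b)^2s_{k-1}^{-2}+(2-b)^2N_k .
$$

Since $(1+b)(1-b)^2\le1$ and $(1+b)(2-b)^2\le4$, we obtain

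$$
b\,s_k^{-2}\le s_{k-1}^{-2}-s_k^{-2}+4N_k .
$$

This also holds for $k=0$ if we set $s_{-1}^{-2}:=0$, because then $b=1$ and $s_0^{-2}=N_0$. Summing over $k$ proves the claim. □

## 3 A lower bound for arbitrary schedules

In this section we allow a general penalty. The factor $\gamma_k[t_{k+1}]_+$ in Algorithm 1 may be replaced by $\psi_k(t_{k+1})$, where

$$
\psi_k:\mathbb R\to[0,\infty)\ \text{ is nondecreasing and }\gamma_k\text{-Lipschitz},\qquad\psi_k(0)\le1.\tag{3.1}
$$

This covers derivatives of quadratic, Huber and softplus penalties. PSG is the case $\psi_k(t)=\gamma_k[t]_+$.

### 3.1 Two linear programs and an auxiliary lemma

Fix $\delta\in(0,1/8]$. The first problem has no noise:

$$
(P_\delta)\qquad x=(y,z)\in[-\delta,0]\times[0,1],\quad F=-y-\tfrac\delta2z,\quad G=y+\delta z,\quad x^0=(0,\tfrac12).
$$

The point $(-\delta z,z)$ is feasible, so $\operatorname{dist}(x,\Phi)\le[g(x)]_+\le\delta z$. On $\Phi$ we have $f\ge\delta z/2$, and $f^*=0$. Hence every $x\in\mathcal C$ satisfies

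$$
f(\bar x)-f^*\ge\tfrac\delta2(1-\delta)z\ge\tfrac\delta4z .
$$

The second problem has a redundant but noisy constraint:

$$
(Q_\delta)\qquad z\in[0,1],\quad F=-\tfrac{\delta}{200}z,\quad G=\delta(z-1)+\xi,\quad \xi\sim N(0,1),\quad z^0=\tfrac12 .
$$

Here $\Phi=\mathcal C$ and $f(z)-f^*=\delta(1-z)/200$. Both problems belong to $\mathcal P$.

To solve $(P_\delta)$, the penalty must be strong enough to push $z$ to $0$. To solve $(Q_\delta)$, it must be weak enough to let $z$ reach $1$. Let $z_k$ and $z_k'$ be the respective $z$-coordinates of the iterates, and put

$$
\rho_k(\delta):=\tfrac\delta4z_k+\tfrac\delta{200}\mathbb E[1-z_k'] .
$$

Both objectives are linear, so

$$
\mathcal E_K\ge\tfrac12\min_{k\in\mathcal T}\rho_k(\delta).\tag{3.2}
$$

Define $q_i:=\delta\psi_i(\delta W_i)$. With sums over $j\le i<k$, let

$$
A_{j,k}:=\sum\alpha_i,\qquad U_{j,k}:=\sum q_i,\qquad B_{j,k}:=2\delta^2\sum\gamma_iW_i\,\mathbf 1\{s_i<2\delta\}.
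$$

The iterations read

$$
z_{i+1}=\Pi_{[0,1]}\big(z_i+\tfrac\delta2\alpha_i-\delta\psi_i(t_{i+1})\big),\qquad z'_{i+1}=\Pi_{[0,1]}\big(z'_i+\tfrac\delta{200}\alpha_i-\delta\psi_i(t'_{i+1})\big).
$$

On $(P_\delta)$ we have $g\le\delta$, so $t_{i+1}\le\delta W_i$ and $\delta\psi_i(t_{i+1})\le q_i$. Lemma 2.1 gives

$$
z_k\ge\tfrac12-U_{0,k},\qquad z_k\ge\min\{1,\tfrac\delta2A_{j,k}\}-U_{j,k},\qquad 1-z_k'\ge\tfrac12-\tfrac\delta{200}A_{0,k}.\tag{3.3}
$$

For PSG, $q_i=\delta^2\gamma_iW_i\le\delta^2\gamma_i$. The first inequality in (3.3) therefore yields

$$
\mathcal E_K\ge\frac1{16}\min\Big\{\frac18,\ \Big(4\sum_{k<K}\gamma_k\Big)^{-1/2}\Big\}.\tag{3.4}
$$

**Lemma 3.1.** *Suppose that $q_i\le1/4$ for all $i<k$ and that $\rho_k(\delta)<\delta/40000$. Then $\delta A_{0,k}\ge1$, and there is $j<k$ such that*

$$
U_{j,k}\ge\tfrac14,\qquad\delta A_{j,k}\le2,\qquad B_{j,k}\ge\tfrac18 .
$$

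*Proof.* The hypothesis gives $z_k<10^{-4}$ and $\mathbb E[1-z_k']<1/200$. By (3.3), $\delta A_{0,k}\ge1$ and $U_{0,k}\ge1/4$. Let $j$ be the largest index with $U_{j,k}\ge1/4$. Then $U_{j,k}\le1/2$, and the middle inequality in (3.3) forces $\delta A_{j,k}\le2$.

On $(Q_\delta)$ we have $g\ge-\delta$. Thus $t'_{i+1}\ge W_i(s_iZ_i-\delta)$ for a standard normal variable $Z_i$. On the event $Z_i\ge1$, this lower bound is at least $\delta W_i$ if $s_i\ge2\delta$, and it is at least $-\delta W_i$ in any case. By (3.1),

$$
\sum_{i=j}^{k-1}\delta\psi_i(t'_{i+1})\ \ge\ X:=\sum_{i=j}^{k-1}\mathbf 1\{Z_i\ge1\}\big(q_i-2\delta^2\gamma_iW_i\mathbf 1\{s_i<2\delta\}\big).
$$

Since $X\le U_{j,k}\le1$ and $\delta A_{j,k}\le 2$, Lemma 2.1 gives $1-z_k'\ge X-1/100$. Taking expectations,

$$
\mathbb P(Z_0\ge1)\,(U_{j,k}-B_{j,k})<0.015 .
$$

As $\mathbb P(Z_0\ge1)>0.15$, we get $B_{j,k}>1/4-1/10>1/8$. □

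### 3.2 Lower bounds on the expected error

**Theorem 3.2.** *Consider any schedule and any penalties satisfying (3.1). Suppose that $1\le w\le S_K$ and that $\gamma_k\le w\beta_k$ for all $k<K$. Let $\pi_0,\dots,\pi_K\ge0$ be deterministic weights with sum one. Then there is a problem in $\mathcal P$ on which both points $u=\sum_k\pi_k\bar x^k$ and $u=\Pi_\Phi(\sum_k\pi_kx^k)$ satisfy*

$$
\mathbb E[f(u)-f^*]\ge10^{-6}(wS_K)^{-1/4}.
$$

*In particular, $\mathcal E_K\ge10^{-6}(wS_K)^{-1/4}$.*

*Proof.* Take $\delta=(wS)^{-1/4}/8$. For $i<K$ we have $q_i\le\delta+\delta^2w\le1/4$. Moreover, $\gamma_iW_i\le w\beta_i/W_i$ and $\mathbf 1\{s_i<2\delta\}\le4\delta^2/s_i^2$. By Lemma 2.2,

$$
B_{0,K}\le32\,wS\delta^4<\tfrac18 .
$$

Lemma 3.1 now implies $\rho_k(\delta)\ge\delta/40000$ for every $k\le K$.

For either choice of $u$, the expected error is at least $\frac\delta4\sum\pi_kz_k$ on $(P_\delta)$ and equals $\frac\delta{200}\sum\pi_k\mathbb E[1-z_k']$ on $(Q_\delta)$. One of these two numbers is at least $\delta/80000$. □

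The summability conditions in Assumptions 3 and 6 of [10] impose a stronger restriction.

**Proposition 3.3.** *If $\sum_k(\beta_k^2/N_k+\gamma_k^2/\beta_{k+1})<\infty$, then PSG satisfies $\inf_KS_K^{1/8}\mathcal E_K>0$.*

*Proof.* The Cauchy–Schwarz inequality gives $\sum_{k<K}\beta_k=O(S_K^{1/2})$. A second application gives

$$
\sum_{k<K}\gamma_k=O\Big(\big(\textstyle\sum_{k<K}\beta_{k+1}\big)^{1/2}\Big)=O(S_K^{1/4}).
$$

Now apply (3.4). □

## 4 A lower bound for slowly varying schedules

We return to PSG and remove the bound on $\gamma_k/\beta_k$. Put $\tau_k:=\alpha_k/\gamma_k$, the inverse of the penalty parameter.

### 4.1 Assumptions and auxiliary lemmas

**Assumption 2.** For a horizon $K\ge2$ and a constant $R\ge2$, the following hold.

(i) We have $\gamma_k\le R$ for $k\le K$, $\ K\beta_K\ge1/R$, and $\sum_{k<K}\alpha_k\le RK\alpha_K$.

(ii) For $K/4\le k\le K$, we have $N_K/R\le N_k\le RN_K$ and

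$$
\Big|\ln\frac{\alpha_{k+1}}{\alpha_k}\Big|,\ \Big|\ln\frac{\beta_{k+1}}{\beta_k}\Big|,\ \Big|\ln\frac{\gamma_{k+1}}{\gamma_k}\Big|\le\frac RK,\qquad|\tau_{k+1}-2\tau_k+\tau_{k-1}|\le\frac{R\tau_K}{K^2}.
$$

The schedule may depend on $K$. For example, constant stepsizes and batch sizes tuned to the horizon qualify whenever $\gamma\le R$ and $\beta\ge1/(RK)$. The polynomial schedules of [10] also qualify.

In Lemmas 4.1–4.3 and Theorem 4.4, Assumption 2 is in force. The constants $c$, $C$ and those hidden in $\lesssim$ and $\gtrsim$ depend only on $R$. The symbols $\alpha,\beta,\gamma,\tau,N$ denote the values at $k=K$. They are comparable to the values at every $k\in[K/4,K]$. Put

$$
w:=\frac\gamma\beta,\qquad J:=\sqrt{\frac\beta N},\qquad L:=\Big\lfloor\frac{c_0}\beta\Big\rfloor .
$$

Here $c_0=c_0(R)$ is so small that $L\le K/100$ and $L\beta_k\le1/2$ on $[K/4,K]$. One further smallness condition on $c_0$ appears in the proof of Lemma 4.3.

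We fix a number $\varepsilon$ with $\mathcal E_K<\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(R)$ is sufficiently small. By (3.4), $K\gtrsim\varepsilon^{-2}$, so $K$ is as large as we need.

**Lemma 4.1.** *We have $\alpha K\gtrsim1/\varepsilon$, $\ \tau\lesssim\varepsilon$, and $J\lesssim\varepsilon$.*

*Proof.* Let $\delta=C_1\varepsilon$ with a constant $C_1\ge80000$. For small $\varepsilon_0$ we have $\delta\le1/8$ and $q_i\le\delta^2R\le1/4$. By (3.2), Lemma 3.1 applies at some $k\in\mathcal T$. The choice $C_1=80000$ gives $RK\alpha\ge A_{0,K}\gtrsim1/\varepsilon$.

Now take $C_1$ large, and let $j$ be the index from Lemma 3.1. If $j<K/3$, then $A_{j,k}\gtrsim\alpha K\gtrsim1/\varepsilon$, with a constant independent of $C_1$. This contradicts $A_{j,k}\le2/(C_1\varepsilon)$. Hence $j\ge K/3$, and

$$
\delta^2\gamma(k-j)\gtrsim U_{j,k}\ge\tfrac14,\qquad\delta\alpha(k-j)\lesssim\delta A_{j,k}\le2 .
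$$

Dividing gives $\tau\lesssim\delta$.

Since $B_{j,k}>0$, some $i\in[K/3,K)$ has $s_i<2\delta$. For $i-L\le l\le i$ we have $\omega_{il}\ge\beta_l/2$. Therefore $s_i^2\gtrsim(L+1)\beta^2/N\gtrsim J^2$, and $J\lesssim\delta$. □

The third hard problem has rare large noise. With $M:=\sqrt{2N(L+1)}$, it is

$$
(O)\qquad y\in[-1,1],\quad F=-y,\quad G=y+\xi,\quad y_0=0,
$$

where $\xi$ takes each of the values $\pm M$ with probability $1/(2M^2)$ and is zero otherwise. The variance of $\xi$ is one, so $(O)$ belongs to $\mathcal P$. Note that

$$
\mathbb E|\xi|=1/M\lesssim J,\qquad \beta M/N\gtrsim J .
$$

On $(O)$, the method reads

$$
t_{k+1}=(1-\beta_k)t_k+\beta_k(y_k+\zeta_k),\qquad y_{k+1}=\Pi_{[-1,1]}\big(y_k+\alpha_k-\gamma_k[t_{k+1}]_+\big).\tag{4.1}
$$

Let $\mathcal I$ be the set of integers in $[3K/4,7K/8]$, and define

$$
\mathcal Y:=\frac1K\sum_{k\in\mathcal I}\mathbb E|y_k| .
$$

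The criterion charges infeasibility only quadratically. The next lemma shows that it nevertheless controls $|y_k|$ linearly. Its proof is in Appendix A.

**Lemma 4.2.** *We have $\mathcal Y\lesssim\varepsilon$.*

We now show that a single nonzero sample starts an oscillation that lasts for about $1/\beta$ iterations. Its amplitude is at least of order

$$
\theta_*:=\min\Big\{1,\sqrt{wJ\min\{J,\tau\}}\Big\}.
$$

**Lemma 4.3.** *We have $\mathcal Y+\tau+J\gtrsim\theta_*$.*

*Proof.* We choose $c_0$ first, then a constant $c_1\le1/4$, and then a constant $c_2$. Put $\theta:=c_1\theta_*$. We may assume that $\tau+J\le c_2\theta_*$, since otherwise the claim holds. As $\theta_*\le\sqrt w\,J$, this gives $\beta=\gamma/w\le Rc_2^2$. Thus $\beta$ is small, $L\ge1$, and $\beta L\ge c_0/2$.

*Step 1: an energy function.* For $K/2\le k<K$, define

$$
m_k:=\tau_{k-1}+\frac{\tau_k-\tau_{k-1}}{\beta_k},\qquad u_k:=t_k-\tau_{k-1},\qquad v_k:=y_k-m_k,
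$$

$$
h_k(u):=\int_0^u\max\{s,-\tau_k\}\,ds .
$$

Then (4.1) becomes

$$
u_{k+1}=(1-\beta_k)u_k+\beta_k(v_k+\zeta_k),\qquad y_{k+1}=\Pi_{[-1,1]}\big(y_k-\gamma_kh_k'(u_{k+1})\big).\tag{4.2}
$$

Assumption 2 gives $1/K\lesssim\beta$, $\ |m_k|\lesssim\tau$, and $|m_{k+1}-m_k|\lesssim\tau/K\lesssim\beta\tau$. For small $c_2$ we therefore have $\tau\le\theta$ and $|m_k|\le\theta/2$.

The function $h_k$ is nonnegative and convex, and $h_k'$ is $1$-Lipschitz. Directly from its definition,

$$
h_k(\lambda u)\ge\lambda^2h_k(u)\quad(0\le\lambda\le1),\qquad h_k(u)\ge\tfrac12|u|\min\{|u|,\tau_k\},\tag{4.3}
$$

and $h_{k+1}(u)$ lies between $h_k(u)$ and $(\tau_{k+1}/\tau_k)h_k(u)$. With $w_k:=\gamma_k/\beta_k$, the energy is

$$
H_k:=\tfrac12v_k^2+w_kh_k(u_k).
$$

*Step 2: one nonzero sample creates energy.* Consider a block of $2L+1$ consecutive indices in $\mathcal I$. Consider the event that exactly one of the samples entering the $\zeta_k$ of this block is nonzero, and that it is drawn in one of the first $L$ iterations. The block contains at most $3RNL$ such samples, of which at least $NL/R$ belong to the first $L$ iterations. Each is nonzero with probability $1/M^2\le1/2$. Hence the event has probability $\gtrsim1$.

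Condition on this event, on the history before the block, and on the iteration $i$ of the nonzero sample. Its sign is still uniform. The two possible values of $u_{i+1}$ differ by $2\beta_iM/N_i\gtrsim J$. With probability at least $1/2$, we thus have $|u_{i+1}|\gtrsim J$, and (4.3) gives $H_{i+1}\gtrsim\theta_*^2$. Choosing $c_1$ small, we conclude that with probability $\gtrsim1$ the block contains an index $i$ such that $i+L+1$ is in the block and

$$
H_{i+1}\ge2\theta^2,\qquad\zeta_k=0\quad\text{for }i+1\le k\le i+L.\tag{4.4}
$$

Steps 3 and 4 are deterministic consequences of (4.4).

*Step 3: the energy persists.* Let $\zeta_k=0$. Write $u^\circ:=(1-\beta_k)u_k$, $\ p:=h_k'(u_{k+1})$, and $v':=v_k-\gamma_kp$. By convexity, the Lipschitz property of $h_k'$, and (4.3),

$$
h_k(u_{k+1})\ge h_k(u^\circ)+\beta_kv_kh_k'(u^\circ)\ge(1-\beta_k)^2h_k(u_k)+\beta_kv_kp-\beta_k^2v_k^2 .
$$

Multiply by $w_k$ and add the inequality $\frac12v'^2\ge\frac12v_k^2-\gamma_kv_kp$. The terms containing $p$ cancel, and $\gamma_k\le R$ gives

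$$
\tfrac12v'^2+w_kh_k(u_{k+1})\ge(1-2R\beta_k)H_k .
$$

Suppose that the projection in (4.2) is inactive. Then $v_{k+1}=v'+m_k-m_{k+1}$, so

$$
v_{k+1}^2\ge(1-\beta)v'^2-\frac{(m_k-m_{k+1})^2}\beta\ge(1-\beta)v'^2-C\beta\tau^2 .
$$

Also $w_{k+1}h_{k+1}\ge(1-C\beta)w_kh_k$. Hence $H_{k+1}\ge(1-C\beta)H_k-C\beta\tau^2$.

If the projection is active, then $|y_{k+1}|=1$ and $H_{k+1}\ge1/8\ge2\theta^2$. In both cases,

$$
\min\{H_{k+1},2\theta^2\}\ge\min\{H_k,2\theta^2\}-C'\beta\theta^2,
$$

where $C'$ depends on $R$ but not on $c_0$. We require $c_0\le1/C'$. Then (4.4) implies

$$
H_k\ge\theta^2\qquad\text{for }i+1\le k\le i+L+1.\tag{4.5}
$$

*Step 4: the energy is visible in $y_k$.* We use a truncated form of the virial identity from mechanics. Let $\phi:=\Pi_{[-J,J]}$ and $\chi:=\Pi_{[-\theta/2,\theta/2]}$. For $i+1\le k\le i+L$, write

$$
\begin{aligned}
\phi(u_{k+1})\chi(y_{k+1})-\phi(u_k)\chi(y_k)
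={}&\big(\phi(u_{k+1})-\phi(u_k)\big)\chi(y_k)\\
&+\phi(u_{k+1})\big(\chi(y_{k+1})-\chi(y_k)\big).
\end{aligned}\tag{4.6}
$$

We have $|\phi(u_{k+1})-\phi(u^\circ)|\le\beta_k|v_k|$ and $|\phi(u^\circ)-\phi(u_k)|\le\beta_kJ$. So the first term on the right is at most $C\beta\theta(|y_k|+\tau+J)$. The second term is never positive, since by (4.2) the product $u_{k+1}(y_{k+1}-y_k)$ is never positive.

Call $k$ *quiet* if $|y_k|\le\theta/2$ and $|y_{k+1}|\le\theta/2$. For a quiet $k$, the second term equals $-\gamma_k\phi(u_{k+1})h_k'(u_{k+1})$. Moreover $|v_{k+1}|\le\theta$, so (4.5) gives $h_k(u_{k+1})\gtrsim\theta^2/w$. Now

$$
\phi(u)h_k'(u)\ge
\begin{cases}
h_k(u),&|u|\le J,\\
J\min\{J,\tau_k\},&|u|>J .
\end{cases}
$$

At $u=u_{k+1}$, the bound in either case is $\gtrsim\theta^2/w$. Thus the second term in (4.6) is at most $-c\beta\theta^2$ for every quiet $k$.

Let $n_q$ be the number of quiet indices, and put $Y:=\sum_{k=i+1}^{i+L+1}|y_k|$. Sum (4.6), and use $|\phi\chi|\le J\theta/2$ and $1/\beta\lesssim L$. This gives

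$$
\theta n_q\lesssim Y+L(\tau+J).
$$

Every other index has $|y_k|+|y_{k+1}|>\theta/2$, so $\theta(L-n_q)\le4Y$. Adding the two bounds gives $\theta L\lesssim Y+L(\tau+J)$. For small $c_2$, it follows that $Y\gtrsim\theta L$.

Finally, $\mathcal I$ contains $\gtrsim K/L$ disjoint blocks. By Step 2, each contributes $\gtrsim\theta L$ to $\sum_{k\in\mathcal I}\mathbb E|y_k|$. Therefore $\mathcal Y\gtrsim\theta$. □

### 4.2 Lower bounds on the expected error

**Theorem 4.4.** *Under Assumption 2, PSG satisfies $\mathcal E_K\ge c(R)\,S_K^{-1/4}$, where $c(R)>0$ depends only on $R$.*

*Proof.* If $\mathcal E_K\ge\varepsilon_0$, there is nothing to prove. Otherwise take any $\varepsilon\in(\mathcal E_K,\varepsilon_0]$. Lemmas 4.1–4.3 give $\theta_*\lesssim\varepsilon$.

We have $wJ^2=\alpha/(\tau N)$ and $wJ\tau=\alpha/(JN)$. By Lemma 4.1 and $S\gtrsim KN$,

$$
wJ\min\{J,\tau\}=\frac{\alpha}{N\max\{\tau,J\}}\gtrsim\frac1{\varepsilon^2KN}\gtrsim\frac1{\varepsilon^2S}.
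$$

Thus $\varepsilon^2\gtrsim\min\{1,1/(\varepsilon^2S)\}$, which implies $\varepsilon\gtrsim S^{-1/4}$. Let $\varepsilon$ decrease to $\mathcal E_K$. □

**Corollary 4.5.** *Consider any polynomial schedule*

$$
\alpha_k=\frac{\alpha_0}{(k+1)^{a_1}},\quad\beta_k=\frac{\beta_0}{(k+1)^{a_2}},\quad\gamma_k=\frac{\gamma_0}{(k+1)^{a_3}},\quad N_k=\lceil N_0(k+1)^{a_4}\rceil,
$$

*with $a_1,\dots,a_4\ge0$. Then PSG satisfies $\inf_{K\ge2}S_K^{1/4}\mathcal E_K>0$.*

*Proof.* If $a_1<1$ and $a_2\le1$, then Assumption 2 holds for all $K$ with a single $R$.

If $a_1\ge1$, then $A_{0,K}=O(\ln K)$. Use $(Q_\delta)$ with $\delta=\min\{1/8,50/A_{0,K}\}$. By (3.3), $\mathcal E_K\ge\delta/800=\Omega(1/\ln K)$.

If $a_2>1$, then $s_k\ge\beta_0N_0^{-1/2}\prod_{l\ge1}(1-\beta_l)>0$ for all $k$. For a sufficiently small fixed $\delta$, every $q_i$ is at most $1/4$ and every $B_{j,k}$ vanishes. Lemma 3.1 and (3.2) then give $\mathcal E_K\ge\delta/80000$. □

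By convexity, $\mathcal E_K\le\max_{k\in\mathcal T}\sup_{\mathcal P}\mathbb E[f(\bar x^k)-f^*+\|x^k-\bar x^k\|^2]$. Hence no polynomial schedule gives the iterates themselves a worst-case error of $o(S_k^{-1/4})$.

## 5 Matching upper bounds

In this section $N_k\equiv1$, so $S=K$. The constants in $\mathcal O(\cdot)$ depend only on those in Assumption 1.

### 5.1 Auxiliary inequalities

We bound the stronger error measure

$$
\operatorname{err}(x):=f(\bar x)-f^*+\|x-\bar x\| .
$$

It is $(1+C_f)$-Lipschitz on $\mathcal C$. With $\Lambda:=(1+C_f)\sqrt{C_{eb}}$, the error bound gives

$$
0\le\operatorname{err}(x)\le f(x)-f^*+\Lambda[g(x)]_+ .\tag{5.1}
$$

By convexity,

$$
f(\hat u^K)-f^*+\|\hat x^K-\hat u^K\|^2\le\max\{1,D\}\,\frac{\sum_{k\in\mathcal T}\alpha_k\operatorname{err}(x^k)}{\sum_{k\in\mathcal T}\alpha_k}.\tag{5.2}
$$

Put $p_k:=[t_{k+1}]_+$. Let $u\in\mathcal C$ be determined by the samples drawn before iteration $k$. The projection is nonexpansive and $\eta^k$ is independent of $p_k$, so

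$$
\begin{aligned}
\tfrac12\mathbb E\|x^{k+1}-u\|^2\le{}&\tfrac12\mathbb E\|x^k-u\|^2-\mathbb E\langle\alpha_kf'(x^k)+\gamma_kp_kg'(x^k),\,x^k-u\rangle\\
&+\alpha_k^2C_f^2+\gamma_k^2C_g^2\,\mathbb Ep_k^2 .
\end{aligned}\tag{5.3}
$$

### 5.2 Polynomial stepsizes

**Theorem 5.1.** *Let Assumption 1 hold, and take*

$$
\alpha_k=(k+1)^{-3/4},\qquad\beta_k=(k+1)^{-1/2},\qquad\gamma_k=\frac{\beta_k}{4C_g^2}.
$$

*Then $\mathbb E[f(\hat u^K)-f^*+\|\hat x^K-\hat u^K\|^2]=\mathcal O(K^{-1/4})$.*

The proof is in Appendix B. It shows that Theorem 4.4 and Corollary 4.5 are sharp, as is Theorem 3.2 for fixed $w$.

### 5.3 Geometric stepsizes

The oscillation in Section 4 can be suppressed by shrinking $\alpha_k$ and $\gamma_k$ geometrically while $\beta_k$ stays fixed. The proof below compares $x^k$ with a moving average of the iterates, following the last-iterate technique of Zamani and Glineur [12]. It treats $t_k$ as a dual variable, as in [8, 14].

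**Theorem 5.2.** *Let Assumption 1 hold. Let $K$ exceed a constant depending only on $C_g$, and let $1\le w\le K/\ln^4K$. Put*

$$
\mu=\frac{6\ln K}K,\qquad\beta=\frac1{\sqrt{wK}},\qquad\tau=\sqrt{\beta\ln K},
$$

*and take $\beta_k=\beta$, $\ \gamma_k=w\beta(1-\mu)^k$, and $\alpha_k=\tau\gamma_k$. Then*

$$
\max_{\lfloor K/2\rfloor\le k\le K}\mathbb E[\operatorname{err}(x^k)]=\mathcal O\Big(\frac{\sqrt{\ln K}}{(wK)^{1/4}}\Big).
$$

*The same bound holds for $\mathbb E[f(\hat u^K)-f^*+\|\hat x^K-\hat u^K\|^2]$. For $w=K/\ln^4K$, it is $\mathcal O(K^{-1/2}\ln^{3/2}K)$.*

*Proof.* Put $T:=1+\mu K$. Since $\beta\ge\ln^2K/K$ and $\gamma_0\le1/\ln^2K$, for large $K$ we have

$$
\mu\le\beta\le\tfrac12,\qquad4\gamma_0C_g^2T\le\tfrac18 .
$$

*Step 1: a moving reference point.* Define $v^0:=x^*$ and $v^{k+1}:=(1-\mu)v^k+\mu x^k$. Let $d_k:=\frac12\|x^k-v^k\|^2$.

Apply (5.3) with $u=v^{k+1}$, so that $x^k-u=(1-\mu)(x^k-v^k)$, and multiply by $\mu/\alpha_{k+1}$. Use the subgradient inequalities and $f(v^{k+1})-f(v^k)\le\mu(f(x^k)-f(v^k))$. This gives

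$$
\begin{aligned}
\mathbb E\Big[f(v^{k+1})+\frac{\mu d_{k+1}}{\alpha_{k+1}}\Big]\le{}&\mathbb E\Big[f(v^k)+\frac{\mu d_k}{\alpha_k}\Big]-\frac\mu\tau\,\mathbb E\big[p_k(g(x^k)-g(v^k))\big]\\
&+2\mu\alpha_kC_f^2+\frac{2\mu\gamma_0C_g^2}\tau\,\mathbb Ep_k^2 .
\end{aligned}\tag{5.4}
$$

*Step 2: the constraint term telescopes.* Let $\ell(t):=\frac12[t]_+^2$. Starting from zero, define four moving averages:

$$
a_{k+1}=(1-\mu)a_k+\mu G_k,\qquad\nu_{k+1}=(1-\mu)\nu_k+\mu\zeta_k,
$$

$$
\tilde t_{k+1}=(1-\mu)\tilde t_k+\mu t_{k+1},\qquad\tilde\ell_{k+1}=(1-\mu)\tilde\ell_k+\mu\ell(t_{k+1}).
$$

Convexity and $g(x^*)\le0$ give $g(v^k)\le a_k-\nu_k$ and $\ell(\tilde t_k)\le\tilde\ell_k$. Also $\mathbb E\nu_k^2\le\mu\sigma^2$.

Let $\lambda:=\frac{\mu(1-\beta)}{\beta(1-\mu)}\in[0,1]$. Then

$$
a_k=\lambda t_k+(1-\lambda)\tilde t_k .
$$

Indeed, both sides start at zero and satisfy $b_{k+1}-(1-\mu)b_k=\frac\mu\beta\big(t_{k+1}-(1-\beta)t_k\big)$. Consequently,

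$$
V_k:=\lambda\ell(t_k)+(1-\lambda)\tilde\ell_k\ge\ell(a_k).
$$

Since $p_k=\ell'(t_{k+1})$, convexity gives $p_k(t_{k+1}-t_k)\ge\ell(t_{k+1})-\ell(t_k)$ and

$$
p_k(\tilde t_{k+1}-\tilde t_k)=\mu p_k(t_{k+1}-\tilde t_k)\ge\mu\big(\ell(t_{k+1})-\tilde\ell_k\big)=\tilde\ell_{k+1}-\tilde\ell_k .
$$

Hence $p_k(a_{k+1}-a_k)\ge V_{k+1}-V_k$. Moreover,

$$
\mu\big(g(x^k)-g(v^k)\big)\ge a_{k+1}-a_k-\mu\zeta_k+\mu\nu_k .
$$

Given the past, $\zeta_k$ is centered and $p_k$ is a $\beta$-Lipschitz function of it. So $\mathbb E[p_k\zeta_k]\le\beta\sigma^2$, and

$$
\mu\,\mathbb E\big[p_k(g(x^k)-g(v^k))\big]\ge\mathbb E[V_{k+1}-V_k]-\mu\beta\sigma^2-\mu\,\mathbb E[p_k|\nu_k|].\tag{5.5}
$$

*Step 3: absorbing the remainders.* Let $V^*:=\max_{k\le K}\mathbb EV_k$, which is finite. The recursion for $\tilde\ell_k$ gives

$$
\mu\sum_{k<K}\ell(t_{k+1})=\tilde\ell_K+\mu\sum_{k<K}\tilde\ell_k .
$$

Using this identity for the fraction $1-\lambda$ of the sum, we get $\mu\sum_{k<K}\ell(t_{k+1})\le V_K+\mu\sum_{k=1}^KV_k$. Therefore

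$$
\mu\sum_{k<K}\mathbb Ep_k^2\le2TV^*,\qquad\mu\sum_{k<K}\mathbb E[p_k|\nu_k|]\le\sqrt{2T^2\mu\sigma^2V^*}\le\frac{V^*}8+4T^2\mu\sigma^2 .
$$

Insert (5.5) into (5.4) and sum over $k<j$, where $j\le K$. Since $\mu\sum_k\alpha_k\le\alpha_0$,

$$
\mathbb E\Big[f(v^j)-f^*+\frac{V_j}\tau+\frac{\mu d_j}{\alpha_j}\Big]\le\frac{\mu D^2}{2\alpha_0}+2\alpha_0C_f^2+\frac{(T\beta+4T^2\mu)\sigma^2}\tau+\frac{V^*}{4\tau}.
$$

Next,

$$
\Lambda[g(v^j)]_+\le\Lambda\sqrt{2V_j}+\Lambda|\nu_j|\le\frac{V_j}{2\tau}+\Lambda^2\tau+\Lambda|\nu_j| .
$$

Our parameters satisfy $\mu/\alpha_0=6\tau$, $\ \alpha_0\le\tau$, $\ \sqrt\mu\le\tau$, and $T\beta+T^2\mu=\mathcal O(\tau^2)$. By (5.1), there is thus a number $\Delta=\mathcal O(\tau)$ such that

$$
\mathbb E\Big[\operatorname{err}(v^j)+\frac{V_j}{2\tau}+\frac{\mu d_j}{\alpha_j}\Big]\le\Delta+\frac{V^*}{4\tau}\qquad\text{for all }j\le K .
$$

All three terms on the left are nonnegative. Choosing $j$ with $\mathbb EV_j=V^*$ gives $V^*/(4\tau)\le\Delta$. It follows that, for all $j\le K$,

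$$
\mathbb E[\operatorname{err}(v^j)]\le2\Delta,\qquad\mathbb E\|x^j-v^j\|^2\le\frac{4\Delta\alpha_j}\mu=\mathcal O\big((1-\mu)^j\big).
$$

For $j\ge\lfloor K/2\rfloor\ge K/3$, we have $(1-\mu)^j\le K^{-2}$. Since $\operatorname{err}$ is Lipschitz, $\mathbb E[\operatorname{err}(x^j)]=\mathcal O(\tau+1/K)=\mathcal O(\tau)$. The bound for the averages follows from (5.2). □

## 6 Conclusion

Under Assumption 1 and in the criterion of [10], the best worst-case exponent of PSG depends on the class of deterministic schedules. It is $1/8$ under the summability conditions of [10]. It is $1/4$ for polynomial schedules, and also for arbitrary schedules with bounded $\gamma_k/\beta_k$. It becomes $1/2$, up to logarithms, when a large initial ratio $\gamma_0/\beta_0$ is reduced geometrically over a known horizon.

Theorem 4.4 uses the fact that the criterion projects before it averages. Unlike Theorem 3.2, it makes no claim about the projection of the average. We have not treated data-dependent stepsizes or the restricted strongly convex setting of [10].

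Two questions remain. The first is whether the factor $\sqrt{\ln K}$ between Theorems 3.2 and 5.2 can be removed when $w$ grows with $K$. The second is whether a single irregular schedule, chosen without knowing the horizon, can achieve $\mathcal E_K=o(S_K^{-1/4})$.

## References

[1] D. Boob, Q. Deng, and G. Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. *Math. Program.*, 197:215–279, 2023.

[2] D. Boob and M. Khalafi. Optimal primal-dual algorithm with last iterate convergence guarantees for stochastic convex optimization problems. arXiv:2410.18513, 2024.

[3] F. E. Curtis, L. Guo, and D. P. Robinson. A stochastic quadratic penalty method for constrained optimization. arXiv:2612.33247, 2026.

[4] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. In *Adv. in Neural Inf. Process. Syst.*, 2019.

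[5] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

[6] A. Nemirovski and D. Yudin. *Problem complexity and method efficiency in optimization*. Wiley, 1983.

[7] D. Sarkar and V. Aggarwal. Non-expansive two-time-scale stochastic approximation: a fixed-schedule one-quarter barrier and bias-corrected acceleration. arXiv:2607.13414, 2026.

[8] B. Wang and T. Yang. A near-optimal single-loop stochastic algorithm for convex finite-sum coupled compositional optimization. In *International Conference on Machine Learning*, 2025. arXiv:2312.02277.

[9] M. Wang, E. X. Fang, and H. Liu. Stochastic compositional gradient descent: algorithms for minimizing compositions of expected-value functions. *Math. Program.*, 161:419–449, 2017.

[10] X. Xiao. Penalized stochastic gradient methods for stochastic convex optimization with expectation constraints. *Optimization Online*, September 2019.

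[11] H. Yu, M. J. Neely, and X. Wei. Online convex optimization with stochastic constraints. In *Adv. in Neural Inf. Process. Syst.*, 2017.

[12] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[13] L. Zhang, Y. Zhang, J. Wu, and X. Xiao. Solving stochastic optimization with expectation constraints efficiently by a stochastic augmented Lagrangian-type algorithm. arXiv:2106.11577, 2021.

[14] Z. Zhang and G. Lan. Optimal algorithms for convex nested stochastic composite optimization. arXiv:2011.10076, 2020.

## Appendix A Proof of Lemma 4.2

Put $Y_\pm:=\frac1K\sum_{k\in\mathcal T}[\pm y_k]_+$. On $(O)$ we have $f(\bar y)-f^*=[-y]_+$ and $y-\bar y=[y]_+$. The weights $\alpha_k$ are comparable on $\mathcal T$, so

$$
\mathbb EY_-+\mathbb EY_+^2\lesssim\mathcal E_K<\varepsilon.\tag{A.1}
$$

Let $r_k:=\min\{[t_k]_+,1\}$. We claim that

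$$
\gamma_kr_{k+1}\le\alpha_k+y_k-y_{k+1}+\gamma_k[-y_{k+1}]_+ .
$$

If $y_{k+1}>-1$, this follows from $y_{k+1}\le y_k+\alpha_k-\gamma_k[t_{k+1}]_+$. If $y_{k+1}=-1$, it follows from $r_{k+1}\le1$ and $y_k\ge y_{k+1}$. Summing, and using $\alpha K\gtrsim1$, we obtain

$$
\frac1K\sum_{K/2<k<K}r_k\lesssim\tau+Y_- .\tag{A.2}
$$

Let $\mathcal B$ be the event that $t_k\le0$ for all $K/2<k\le3K/4$. On $\mathcal B$, these iterations satisfy $y_k=\min\{1,y_{k-1}+\alpha_{k-1}\}$. By Lemma 4.1, $y_k$ reaches $1$ within $C\varepsilon K\le K/8$ of these iterations, and it stays there for the rest of them. Hence $Y_+\gtrsim1$ on $\mathcal B$, and (A.1) gives $\mathbb P(\mathcal B)\lesssim\varepsilon$.

Outside $\mathcal B$, choose $k_1\in(K/2,3K/4]$ with $t_{k_1}>0$. By (A.2), we can also choose $k_2\in(7K/8,K)$ with $r_{k_2}\lesssim\tau+Y_-$. Put $\bar t_k:=\min\{t_k,1\}\le r_k$. Since $y_k\le1$, (4.1) implies

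$$
\bar t_{k+1}\ge(1-\beta_k)\bar t_k+\beta_ky_k-\beta_k|\zeta_k| .
$$

Sum this over $k_1\le k<k_2$, a range that contains $\mathcal I$. Using $|y|=y+2[-y]_+$ and $\bar t_{k_1}>0$, we get

$$
\sum_{k\in\mathcal I}\beta_k|y_k|\le r_{k_2}+\sum_{k=k_1}^{k_2-1}\beta_k\big(r_k+|\zeta_k|+2[-y_k]_+\big).
$$

Divide by $\beta K\gtrsim1$ and apply (A.2). Since $|y_k|\le1$ on $\mathcal B$, every sample path satisfies

$$
\frac1K\sum_{k\in\mathcal I}|y_k|\lesssim\tau+Y_-+\frac1K\sum_{k\in\mathcal T}|\zeta_k|+\mathbf 1_{\mathcal B}.
$$

Finally, $\mathbb E|\zeta_k|\le\mathbb E|\xi|\lesssim J$. Taking expectations and using (A.1) and Lemma 4.1 gives $\mathcal Y\lesssim\varepsilon$. □

## Appendix B Proof of Theorem 5.1

Put $\kappa:=1/(4C_g^2)$ and $e_k:=t_{k+1}-g(x^k)$. Since $\beta_0=1$, the number $t_{k+1}$ is a convex combination of $G_0,\dots,G_k$. Thus $\mathbb Ee_k^2\le(C_gD+\sigma)^2$.

We use the tracking recursion of [9]. Starting from

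$$
e_{k+1}=(1-\beta_{k+1})\big(e_k+g(x^k)-g(x^{k+1})\big)+\beta_{k+1}\zeta_{k+1},
$$

Young's inequality and the bound $\mathbb E\|x^{k+1}-x^k\|^2\le2\alpha_k^2C_f^2+2\gamma_k^2C_g^2\mathbb Ep_k^2$ give

$$
\mathbb Ee_{k+1}^2\le(1-\beta_{k+1})\mathbb Ee_k^2+\frac{2C_g^2}{\beta_{k+1}}\big(\alpha_k^2C_f^2+\gamma_k^2C_g^2\mathbb Ep_k^2\big)+\beta_{k+1}^2\sigma^2 .
$$

All sums below are over $\mathcal T$. The sums of $\alpha_k^2$, $\alpha_k^2/\beta_k$ and $\beta_k^2$ are $\mathcal O(1)$, and $\beta_k\le2\beta_{k+1}$. Therefore

$$
\frac12\sum\gamma_k\mathbb Ee_k^2\le\kappa\sum\beta_{k+1}\mathbb Ee_k^2\le\mathcal O(1)+4\kappa^2C_g^4\sum\gamma_k\mathbb Ep_k^2=\mathcal O(1)+\frac14\sum\gamma_k\mathbb Ep_k^2.\tag{B.1}
$$

For all real $t$ and $s$, checking the cases $t>0$ and $t\le0$ shows that

$$
[t]_+s\ge\tfrac12[t]_+^2+\tfrac12[s]_+^2-\tfrac12(t-s)^2 .
$$

Apply this with $t=t_{k+1}$ and $s=g(x^k)$ in (5.3), with $u=x^*$. Since $g(x^*)\le0$ and $\gamma_kC_g^2\le1/4$, summation gives

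$$
\sum\mathbb E\Big[\alpha_k(f(x^k)-f^*)+\frac{\gamma_k}2[g(x^k)]_+^2+\frac{\gamma_k}4p_k^2\Big]\le\mathcal O(1)+\frac12\sum\gamma_k\mathbb Ee_k^2 .
$$

By (B.1), the terms containing $p_k^2$ cancel. Moreover,

$$
\alpha_k\Lambda[g(x^k)]_+\le\frac{\gamma_k}2[g(x^k)]_+^2+\frac{\Lambda^2\alpha_k^2}{2\gamma_k}.
$$

Hence (5.1) gives $\sum\alpha_k\mathbb E[\operatorname{err}(x^k)]=\mathcal O(1)$. Since $\sum\alpha_k\ge K^{1/4}/2$, the theorem follows from (5.2). □
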